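# Wide Two-Layer Networks Generically Collapse to a Few Neurons in Finite Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a small initialisation, the neurons of a two-layer (leaky) ReLU network first gather around the critical directions of an alignment function. Boursier and Flammarion (2025a) conjectured that the number of these directions typically does not grow with the sample size, so that a wide network turns into a narrow one that cannot fit its data. We prove this for an open and dense set of data distributions, in regression and classification. We consider balanced initialisations, and solutions of the gradient flow that do not separate identical neurons. After a finite time, and forever after, the network is *exactly* a network with a bounded number of neurons. This number, the time and the admissible initialisation scale depend neither on the width nor on the sample size. Distributions with a density lie on the boundary of this open set. For them, under Gaussian label noise, we compute the limiting expected number of extremal vectors in closed form, and we show that the collapse keeps a probability bounded away from zero.

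**Keywords:** Early Alignment, Gradient Flow, ReLU Networks, Effective Width

## 1 Introduction

Width is the usual remedy for the non-convexity of neural network training. Wide networks fit their data in the kernel regime (Jacot et al., 2018). In the feature learning regime, the limits of infinitely wide networks are global minima if the activation or the data distribution is smooth enough (Chizat and Bach, 2018; Wojtowytsch, 2020). Much of generalisation theory therefore takes interpolation for granted and asks which interpolator is selected.

Small initialisations suggest another picture. Before they grow, the neurons rotate towards a few directions, given by the *extremal vectors* of the data (Maennel et al., 2018; Kumar and Haupt, 2024; Tsoy and Konstantinov, 2024; Boursier and Flammarion, 2025a). These results describe an approximate alignment during the first phase of training. They do not prevent a cluster of neurons from spreading again later. Persistence of the clusters has been established by following the whole trajectory, which requires special data (Lyu et al., 2021; Boursier et al., 2022; Chistikov et al., 2023; Town et al., 2026).

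In this way, Boursier and Flammarion (2025a) found three data points that are not fitted at any width. They conjectured that such failures are common. The number of extremal vectors should be independent of the sample size $n$ for typical models, and training should then produce a network too narrow to interpolate. They also left the cases of classification and leaky activations open. Boursier and Flammarion (2025b) confirmed the conjecture for a linear teacher, with inputs that stay away from the hyperplane orthogonal to it and $n\gtrsim d^3\log d$.

**Contributions.** We control the network at all times without following its trajectory. Because the activation has a kink, distinct neurons can reach the same direction in finite time. Theorem 1 gives a condition on the data, called sharpness, under which all neurons merge into a bounded number of groups. Theorem 2, our main result, shows that sharp distributions are open and dense in total variation, among distributions made of a density and atoms. For them the conjecture holds with high probability, for general losses and any leaky slope. A generalisation bound follows, uniform in both width and training time.

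We then consider regression with a continuous input density, a nonlinear target and Gaussian noise. Theorem 3 gives the limit of the expected number of extremal vectors. It is finite, as conjectured, but can be exponential in the dimension. Theorem 4 shows that the collapse has a probability bounded below uniformly in $n$. We do not obtain high probability for general densities, and Section 6 explains the obstacle.

Other bounds on the effective width are known. Shevchenko et al. (2022) and Liang et al. (2026) treat noisy SGD with weight decay, with bounds that exceed $n$. Safran et al. (2022) treat univariate classifiers that fit their data. Holzmüller and Steinwart (2022) prove failure on distributions for which training stays close to linear regression, and Qiao et al. (2024) exclude interpolation through large step sizes. Regarding Theorem 3, a smooth empirical risk has one critical point near each nondegenerate critical point of the population risk (Mei et al., 2018). Wang et al. (2026) use Kac–Rice formulas in showing that benign landscapes need not transfer to the sample in nonsmooth problems.

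## 2 Setting

Let $(x_k,y_k)_{k\in[n]}$ be data in $\mathbb R^d\times\mathbb R$, with $d\ge2$. Fix $\gamma\in[0,1)$ and let $\sigma(z)=\max(z,\gamma z)$. The network and its training loss are
$$h_\theta(x)=\sum_{j=1}^m a_j\sigma(\langle w_j,x\rangle),\qquad L(\theta)=\frac1n\sum_{k=1}^n\ell(h_\theta(x_k),y_k).$$
The following assumption is in force throughout.

**Assumption 1.** The loss $\ell$ is measurable and nonnegative. It is differentiable in its first argument, and $\partial_1\ell(\cdot,y)$ is $1$-Lipschitz.

We write $g(y)=-\partial_1\ell(0,y)$. Thus $g(y)=y$ for the square loss $\frac12(\hat y-y)^2$, and $g(y)=y/2$ for the logistic loss. A *solution* is a locally absolutely continuous curve such that, for almost every $t\ge0$,
$$\dot w_j=a_jD_j,\qquad \dot a_j=\langle w_j,D_j\rangle,\qquad D_j=-\frac1n\sum_{k=1}^n\eta_{jk}\,\partial_1\ell(h_\theta(x_k),y_k)\,x_k, \tag{1}$$
for some $\eta_{jk}\in\partial\sigma(\langle w_j,x_k\rangle)$, where $\partial\sigma(0)=[\gamma,1]$. This includes all solutions of the Clarke inclusion $\dot\theta\in-\partial L(\theta)$, which exist globally.

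The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. The chain rule therefore holds along such curves for any choice of subgradients of $\sigma$. In particular, $L(\theta^t)$ is non-increasing and $a_j^2-\|w_j\|^2$ is constant.

**Initialisation.** Except in Proposition 5, we assume
$$|a_j^0|=\|w_j^0\|>0\quad\text{for all }j,\qquad \sum_{j=1}^m(a_j^0)^2\le\lambda^2. \tag{2}$$
Directions and signs are arbitrary, so the balanced omnidirectional initialisations of mean field theory are covered. Since $|\dot a_j|\le|a_j|\|D_j\|$, no neuron ever vanishes. We write $u_j=w_j/\|w_j\|$. The *effective width* is the number of distinct pairs $(u_j,\operatorname{sign}a_j)$. By homogeneity, $h_\theta$ is a network with that many neurons.

Solutions need not be unique, and (1) may allow two copies of one neuron to make different choices. We rule this out.

**Definition 1.** A solution is *cohesive* if two neurons with the same sign and the same direction at some time have the same direction at all later times.

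**Lemma 1.** From every initialisation satisfying (2), the Clarke inclusion has a cohesive solution.

Cohesion is thus automatic when the Clarke solution is unique. It is the continuous-time version of a property of gradient descent, whose updates keep positively proportional neurons proportional. The notion is that of sticky particles (Brenier and Grenier, 1998). Restrictions on the solution are also used by Lyu et al. (2021) and Boursier and Flammarion (2025a).

### 2.1 Notations

We write $\mathbb S$ for the unit sphere of $\mathbb R^d$ and $P_u=I-uu^\top$. The set $\operatorname{Sign}(z)$ is the subdifferential of $|\cdot|$ at $z$. The total variation distance is $\sup_{|\phi|\le1}\int\phi\,d(\mu-\nu)$. Constants $C$ may change from line to line, and never depend on $n$, $m$ or $t$. Complete proofs are in the appendix.

## 3 Weight Collapse Phenomenon

For a finite measure $\mu$ on pairs $(x,y)$ and $u\in\mathbb S$, define
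$$G_\mu(u)=\int g(y)\sigma(\langle u,x\rangle)\,d\mu,\qquad \mathcal D_\mu(u)=\Big\{\int\eta(x,y)g(y)x\,d\mu\ :\ \eta(x,y)\in\partial\sigma(\langle u,x\rangle)\Big\}.$$
The *slope* of the alignment function $G_\mu$ is
$$s_\mu(u)=\inf_{D\in\mathcal D_\mu(u)}\|P_uD\|.$$
We use the subscript $n$ for the empirical measure. A direction is *critical* if its slope is zero. The extremal vectors of Boursier and Flammarion (2025a) are the nonzero vectors $G_n(u)u$ with $u$ critical.

**Definition 2.** The measure $\mu$ is *$(K,c)$-sharp* if $s_\mu\ge c>0$ outside a set of at most $K$ directions. It is *sharp* if this holds for some $K$ and $c$.

Near a sharp maximum, $G_\mu$ is shaped like the tip of a cone, and a neuron does not slow down as it approaches. The next theorem includes a parameter $b$ that is only needed in Section 5. Sharpness is the case $b=0$.

**Theorem 1.** Let $B\ge\frac1n\sum_k|g(y_k)|\|x_k\|$ and $R\ge\frac1n\sum_k\|x_k\|^2$. Assume that there are a nonempty set $V$ of at most $K$ directions and constants $c>0$, $b\ge0$ such that
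$$s_n(u)^2\ge c^2+b\min_{v\in V}|G_n(u)-G_n(v)|\qquad\text{for all }u\in\mathbb S\setminus V. \tag{3}$$
Define $\tau$ and choose $\lambda$ so that
$$\tau=4K(K+2)\int_0^{2B}\frac{dz}{c^2+bz},\qquad \lambda^2\le\frac{c}{2R}e^{-3B\tau}.$$
Then, for every width $m$, every cohesive solution has effective width at most $2K$ at all times $t\ge\tau$.

**Remark 1.** Saddle points of $G_n$ are allowed, and no neuron is excluded. This matters over an infinite horizon, since a tiny group of unaligned neurons could later grow and fit the data.

**Sketch of proof.** While the network is small, each direction $u_j$ ascends or descends $G_n$. Outside $V$, it does so at a rate bounded below. As $G_n$ is bounded, every neuron spends a bounded total time outside $V$. This is the mechanism behind finite termination at sharp minima (Burke and Ferris, 1993).

A neuron may still wait arbitrarily long at a saddle before moving on, so we do not try to locate it. Instead, take $K+1$ neurons of the same sign that have not merged. At each instant, one of them is outside $V$. This cannot last longer than their combined allowance of time. ∎

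## 4 Collapse for Generic Distributions

Fix a set $\mathcal Y$ of labels on which $|g|\le1$ and $\ell(0,\cdot)\le1$, and on which $g$ takes both signs. Examples are $[-1,1]$ for the square loss and $\{-1,1\}$ for the logistic loss. Let $\mathcal P$ be the set of distributions on $\{\|x\|\le1\}\times\mathcal Y$ whose input marginal is the sum of an absolutely continuous measure and a discrete one. It is a complete metric space for the total variation distance. We write $\bar h$ for $h$ clipped to $[-1,1]$.

**Theorem 2.**

(i) Sharp distributions form an open and dense subset of $\mathcal P$.

(ii) There is a universal constant $C$ with the following property. Draw $n\ge Cd/c^2$ independent points from a $(K,c)$-sharp distribution $\mu\in\mathcal P$. Let $\tau=32K(K+2)/c^2$ and $\lambda^2\le\frac c4e^{-3\tau}$. With probability at least $1-e^{-nc^2/32}-\frac1n$, simultaneously for all widths $m$, all cohesive solutions and all $t\ge\tau$, the effective width is at most $2K$ and
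$$\Big|\frac1n\sum_{k=1}^n\ell(\bar h_{\theta^t}(x_k),y_k)-\mathbb E_\mu\,\ell(\bar h_{\theta^t}(x),y)\Big|\le C\sqrt{\frac{Kd\log(Kdn)}{n}}.$$
For binary labels, the same bound holds for the classification error.

For a generic distribution, the trained network thus cannot overfit, however wide it is and however long it is trained. Its square loss, or its classification error, on the training set stays above the Bayes value up to a vanishing term. With noisy labels it never interpolates. The price is that it also never predicts better than the best network with $2K$ neurons.

**Remark 2.** The failure is due to optimisation. Starting from a density with noisy labels, our proof only adds a density and finitely many pairs of atoms $\pm q$, each pair carrying one label. A sample from the resulting distribution is almost surely fitted by a wide even network, because the functions $u\mapsto|\langle u,x_k\rangle|$ are linearly independent for pairwise non-collinear inputs. This holds for classification and for leaky activations too.

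### 4.1 Sketch of Proof

The slope is a supremum of integrals of bounded functions from a VC class. It therefore changes little under a small perturbation in total variation, and under sampling. This gives openness and, with Theorem 1, point (ii).

For density, we first make $G_\mu$ piecewise smooth with nondegenerate critical points. Consider one of them, and let $e_i$ be the eigenvectors of the Hessian there, with eigenvalues of signs $\epsilon_i$. Light atoms add approximately $A\sum_i\epsilon_i|\langle e_i,u\rangle|$ to $G_\mu$. Each kink bends the function in the same direction as the Hessian does, so the two gradients cannot cancel. The critical point becomes sharp, however small $A>0$ is. We treat the critical points one after the other.

## 5 Distributions with a Density

If the inputs have a density, the population slope is continuous and the distribution is not sharp. A finite sample has kinks of its own, however. We study them in the following model.

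**Assumption 2.** The loss is the square loss. The data are i.i.d., with $y=f^*(x)+\xi$ and independent noise $\xi\sim\mathcal N(0,\varsigma^2)$, $\varsigma>0$. Moreover:

1. $x$ has a continuous density $p$, with $p(0)>0$ and $p(x)\le Ce^{-\|x\|/C}$;
2. $f^*$ is continuous and has at most polynomial growth;
3. the critical points $v_1,\dots,v_K$ of $G(u)=\mathbb E[y\sigma(\langle u,x\rangle)]$ on $\mathbb S$ are nondegenerate.

By Sard's theorem, the last point holds after adding $\langle\beta,x\rangle$ to $f^*$, for almost every $\beta$. Define
$$H(u)=(1-\gamma)\int_{u^\perp}f^*(x)\,xx^\top p(x)\,dx-G(u)P_u,\qquad Q(u)=(1-\gamma)\int_{u^\perp}\mathbb E\big[|y|\,\big|\,x\big]\,xx^\top p(x)\,dx.$$
The matrix $H(u)$ is the Hessian of $G$ on the sphere. All determinants below are taken on $u^\perp$.

**Theorem 3.** Under Assumption 2, let $N_n$ be the number of critical directions of the sample with $G_n\neq0$. Then
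$$\lim_{n\to\infty}\mathbb E N_n=\sum_{l=1}^K\frac{\det\big(|G(v_l)|I+Q(v_l)\big)}{|\det H(v_l)|}.$$
Moreover,
$$\liminf_{n\to\infty}\mathbb P(\text{the sample is sharp})\ge1-\sum_{l=1}^K\frac{\det\big(|G(v_l)|I+Q(v_l)\big)-\det Q(v_l)}{|\det H(v_l)|}. \tag{4}$$

The number of extremal vectors is thus bounded in probability as $n$ grows. For the ReLU, standard Gaussian inputs and $f^*(x)=\langle\beta,x\rangle$, the limit is
$$2\Big(1+\frac{2\varsigma}{\pi\|\beta\|}\Big)^{d-1}.$$
The count of two obtained by Boursier and Flammarion (2025b) therefore depends on the absence of inputs near $\beta^\perp$.

The bound (4) can be close to one. Take $d=2$, a rotation invariant $p$, and the target $r\cos(k\varphi)$ in polar coordinates, with $k\ge2$ even. Then $G$ is proportional to $\cos(k\varphi)$, and (4) equals $1-2/k$ at every noise level. In other models (4) is vacuous. The next result covers all of them.

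**Theorem 4.** Under Assumption 2, there are $p_0>0$ and $C$ such that, for all large $n$, the following event has probability at least $p_0$. For all $\lambda\le n^{-C}$, all widths $m$ and all cohesive solutions,

(i) the effective width is at most $2K$ for all $t\ge C\log n$;

(ii) $L(\theta^t)\ge\varsigma^2/2-n^{-1/3}$ for all $t\ge0$.

Along an infinite i.i.d. sequence, this event almost surely occurs for a set of sample sizes of upper density at least $p_0$.

Here $K$ is the number of critical points of the *population* function, whereas $n$ neurons would almost surely suffice to interpolate. At these scales, no choice of width yields global convergence with probability tending to one, for any model satisfying Assumption 2.

The sample size required in Theorem 4 may be very large compared with $d$. When $G$ has constant sign, a simpler collapse occurs already for $n\gtrsim d$. We state it with the domination condition of Boursier and Flammarion (2025b), and the convention at $w_j=0$ of Boursier and Flammarion (2025a).

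**Proposition 5.** Consider the ReLU and the square loss, with i.i.d. data. Assume that, for some $\alpha>0$ and all $u\in\mathbb S$, we have $G(u)\ge\alpha$, and $y$ and $\langle u,x\rangle$ have sub-Gaussian norms at most $1/\alpha$. Let $\|w_j^0\|\le|a_j^0|/2$ and $\sum_j(a_j^0)^2\le\lambda^2$. Consider the solutions in which a hidden weight that reaches $0$ stays there.

There is $C_\alpha$, depending only on $\alpha$, such that the following holds with probability at least $1-e^{-d}$ if $\lambda\le1/C_\alpha$ and $n\ge C_\alpha d$. For all widths and all times, the training and population losses differ by at most $C_\alpha\sqrt{d/n}$.

### 5.1 Sketch of Proof

Given the inputs, the gradient of $G_n$ on an activation cone is Gaussian. The cone contains a critical direction exactly when this vector falls in an explicit region. Summing over the cones gives a Kac–Rice integral (see Azaïs and Wschebor, 2009), which concentrates at the points $v_l$. This proves Theorem 3.

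For Theorem 4, we show that around an empirical critical direction, the gradient of $G_n$ is close to a linear field with matrix $H(v_l)$. The error is a small fraction of that field plus $O(1/n)$, with no logarithmic factor. Hence $d-1$ further data points of bounded size make this critical point sharp. Their kinks must be placed with precision $1/n$, which has probability of order $1/n$ for each point. Any of the $n$ indices can play each role, and the two factors cancel.

## 6 Discussion

**Loss of omnidirectionality.** With a smooth activation, the neurons follow a Lipschitz vector field and distinct neurons never meet. The global convergence results of Chizat and Bach (2018) and Wojtowytsch (2020) rely on regularity of this kind. Theorem 2 shows that an arbitrarily small change of the distribution can reduce a full sphere of directions to finitely many. This happens at a scale $\lambda$ that does not shrink with $m$ or $n$.

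**Meaning of genericity.** The genericity in Theorem 2 is topological. Every distribution in $\mathcal P$ is close to a sharp one, and sharpness survives any further small perturbation. It does not follow that a given smooth model is sharp, and no density is. For densities, Theorem 3 settles the counting part of the conjecture. The other part is only obtained with probability $p_0$, which may be very small in high dimension, or under the sign condition of Proposition 5.

**Cohesion and balancedness.** Both are used to make merging permanent. An unbalanced neuron rotates at a speed proportional to $|a_j|/\|w_j\|$, so two neurons with the same direction can separate again. We make no claim for Gaussian initialisations or positive step sizes.

**High probability for densities.** When the sample is not sharp, some clusters become very tight without merging. Such a cluster can be split if it later meets a repelling kink tangentially. We expect this to happen only for a null set of datasets, but we have no proof. It appears to be the main obstacle to a high probability version of Theorem 4.

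## 7 Conclusion

For generic data distributions, early alignment is exact and irreversible. It replaces a network of any width by a network whose size is set by the distribution alone. This proves the conjecture of Boursier and Flammarion (2025a) in a generic sense, and yields generalisation bounds that hold throughout the rest of training. For smooth regression models, the number of extremal vectors has an explicit finite limit in expectation, and the same collapse occurs with non-vanishing probability.

# Appendix

## A Proofs of Lemma 1 and Theorem 1

### A.1 Proof of Lemma 1

Group the neurons by sign and direction. Within a group, write $(w_j,a_j)=c_j(w,a)$ with $c_j>0$ and $\sum_jc_j^2=1$. This defines a linear embedding $\iota$ of a narrower network, as in Lyu et al. (2021). Let $\tilde L=L\circ\iota$ be its loss.

Away from the kinks, $\nabla L(\iota\theta)=\iota\nabla\tilde L(\theta)$. Taking limits and convex hulls gives $\iota\,\partial\tilde L(\theta)\subset\partial L(\iota\theta)$. Thus $\iota$ maps Clarke solutions to Clarke solutions.

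Follow a solution of the narrow network until two of its neurons first share their sign and direction. Then regroup and restart. There are at most $m-1$ restarts, and the resulting solution is cohesive. ∎

### A.2 Proof of Theorem 1

**The network stays small.** Let $M=\sum_ja_j^2$, so that $|h_\theta(x)|\le M\|x\|$. With the coefficients $\eta_{jk}$ of (1), set
$$D_j^\circ=\frac1n\sum_k\eta_{jk}g(y_k)x_k\in\mathcal D_n(u_j).$$
Assumption 1 gives $\|D_j-D_j^\circ\|\le RM$. Also $\|D_j^\circ\|\le B$, and $c\le B$ by (3). As long as $RM\le c/2$, we thus have $\|D_j\|\le3B/2$ and $\dot M\le3BM$. By the choice of $\lambda$, the bound $RM\le c/2$ holds on all of $[0,\tau]$.

**Time spent outside $V$.** Fix a neuron, drop its index, and let $\epsilon$ be its sign. Balancedness gives $\dot u=\epsilon P_uD$. By the chain rule, almost everywhere on $[0,\tau]$,
$$\epsilon\frac{d}{dt}G_n(u)=\langle P_uD^\circ,P_uD\rangle\ge\|P_uD^\circ\|\big(\|P_uD^\circ\|-c/2\big).$$
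Let $\psi(z)=c^2+b\min_{v\in V}|z-G_n(v)|$. When $u\notin V$, the right side is at least $\psi(G_n(u))/2$, by (3). Since $V$ is finite, $\dot u=0$ at almost every time when $u\in V$.

The function $t\mapsto G_n(u)$ is therefore monotone, with values in $[-B,B]$. By a change of variables, the time spent outside $V$ during $[0,\tau]$ is at most
$$\int_{-B}^B\frac{2\,dz}{\psi(z)}\le4K\int_0^{2B}\frac{dz}{c^2+bz}=\frac{\tau}{K+2}.$$

**Counting.** Suppose that $K+1$ neurons of the same sign have pairwise distinct directions at time $\tau$. By cohesion, their directions are pairwise distinct throughout $[0,\tau]$. At each time, one of them is then outside $V$. This gives $\tau\le(K+1)\tau/(K+2)$, a contradiction.

Each sign thus has at most $K$ directions at time $\tau$. By cohesion, this number cannot increase later. ∎

## B Proof of Theorem 2

### B.1 Additional Tools

We use the following maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Let $\mathcal F$ be a VC-subgraph class of index $v$ with envelope $F$, let the $Z_k$ be i.i.d., and let $q\ge1$. Then
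$$\Big\|\sup_{\phi\in\mathcal F}\Big|\sum_{k=1}^n\big(\phi(Z_k)-\mathbb E\phi\big)\Big|\Big\|_{L^q}\le C_q\sqrt v\,\Big\|\Big(\sum_{k=1}^nF(Z_k)^2\Big)^{1/2}\Big\|_{L^q}. \tag{5}$$
The next lemma turns a nondegenerate critical point into a sharp one.

**Lemma 2.** Let $H$ be a symmetric $d\times d$ matrix, and $\Pi$ the orthogonal projection onto its range. Let $(e_i)$ be an orthonormal eigenbasis of this range, with eigenvalues of signs $\epsilon_i$ and moduli at least $h$. Assume that $\|q_i-e_i\|\le1/(12d)$ for all $i$. Let $z\neq0$ satisfy $\|\Pi z\|\ge\|z\|/2$, and let $\zeta_i\in\operatorname{Sign}(\langle q_i,z\rangle)$. Then, for all $A\ge0$,
$$\Big\|\Pi\Big(Hz+A\sum_i\epsilon_i\zeta_iq_i\Big)\Big\|\ge\frac{h\|z\|+A}{4}.$$

*Proof.* Let $J=\sum_i\epsilon_ie_ie_i^\top$ and $\delta=1/(12d)$. First, $\langle Hz,Jz\rangle\ge h\|z\|^2/4$. Next, $\|\epsilon_iJq_i-q_i\|\le2\delta$, so
$$\epsilon_i\zeta_i\langle q_i,Jz\rangle\ge|\langle q_i,z\rangle|-2\delta\|z\|\ge|\langle e_i,z\rangle|-3\delta\|z\|.$$
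The sum over $i$ is at least $\|\Pi z\|-3d\delta\|z\|\ge\|z\|/4$. The claim follows because $Jz$ lies in the range of $\Pi$ and $\|Jz\|\le\|z\|$. ∎

### B.2 Openness and Proof of Theorem 2 (ii)

Define
$$\phi_{u,z}(x,y)=\min_{\eta\in\partial\sigma(\langle u,x\rangle)}\eta\,g(y)\langle z,x\rangle.$$
The set $\mathcal D_\mu(u)$ is convex and bounded, so duality gives
$$s_\mu(u)=\max_{z\perp u,\ \|z\|\le1}\int\phi_{u,z}\,d\mu. \tag{6}$$
As $|\phi_{u,z}|\le1$, the slope is $1$-Lipschitz in $\mu$ for the total variation distance, uniformly in $u$. This proves openness.

The subgraph of $\phi_{u,z}$ is a fixed Boolean combination of half-spaces in the variables $(x,g(y)x,t)$. These functions thus form a VC-subgraph class of index $O(d)$. By (5), (6) and the bounded differences inequality,
$$\sup_u|s_n(u)-s_\mu(u)|\le C\sqrt{d/n}+c/4\le c/2$$
with probability at least $1-e^{-nc^2/32}$. The sample is then $(K,c/2)$-sharp. Theorem 1 applies with $B=R=1$ and $b=0$.

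Networks with $2K$ neurons have pseudo-dimension $O(Kd\log(Kd))$, whatever the size of their weights (Bartlett et al., 2019). Clipping does not increase it. On $[-1,1]$, the loss is bounded by $3$ and $2$-Lipschitz. Symmetrisation, contraction and bounded differences then give the stated bound, uniformly over these networks, with probability at least $1-1/n$. The VC inequality gives it for the classification error. ∎

### B.3 Density

Sharpness is invariant under scaling of the measure. We can thus work with finite measures and normalise at the end.

**Smoothing.** Discard all but finitely many atoms of the input marginal. The absolutely continuous part enters $G_\mu$ and $\mathcal D_\mu$ only through a signed density $\varrho$, equal to its input density times $\mathbb E[g(y)\mid x]$. Since $g$ takes both signs, any change of $\varrho$ that is small in $L^1$ can be realised by adding a small positive measure.

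We may therefore assume that $\varrho$ is smooth and compactly supported. Its contribution to $G_\mu$ is then smooth on $\mathbb S$, as one sees by transferring rotations of $u$ to $\varrho$.

Next, add $(\langle\beta,x\rangle+\langle x,\Lambda x\rangle)\chi(x)$ to $\varrho$, where $\chi\ge0$ is a radial bump function and $\Lambda$ is symmetric. Since $\sigma(z)=\frac{1+\gamma}2z+\frac{1-\gamma}2|z|$, this adds
$$c_1\langle\beta,u\rangle+c_2\big(\langle u,\Lambda u\rangle+\operatorname{tr}\Lambda\big)$$
to $G_\mu(u)$, with $c_1,c_2>0$.

**Nondegeneracy.** The signs of the scalar products with the atoms partition $\mathbb S$ into finitely many faces. Each face $F$ is open in a great subsphere $\mathbb S_F$. Freezing the activations of the atoms extends $G_\mu|_F$ to a smooth function $G_F$ on $\mathbb S_F$. For $u\in F$, every element of $\mathcal D_\mu(u)$ projects onto the tangent space of $\mathbb S_F$ as $\nabla G_F(u)$. Hence
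$$s_\mu(u)\ge\|\nabla G_F(u)\|\qquad\text{for }u\in F. \tag{7}$$

At each $u\in\mathbb S_F$, the derivative of the pair $(\nabla G_F(u),\nabla G_{-F}(-u))$ with respect to $(\beta,\Lambda)$ is onto. Indeed, it consists of the tangential parts of $c_1\beta\pm2c_2\Lambda u$. By parametric transversality (Guillemin and Pollack, 1974, Chapter 2), the following hold for almost every $(\beta,\Lambda)$ and every face of positive dimension:

- the critical points of $G_F$ are nondegenerate;
- none of them lies on the boundary of $F$, which is contained in finitely many subspheres of lower dimension;
- $\nabla G_F(u)$ and $\nabla G_{-F}(-u)$ never vanish together, since this is a system of $2\dim F$ equations in $\dim F$ unknowns.

Fix such a pair $(\beta,\Lambda)$, arbitrarily small.

Consider measures with smooth $\varrho$ and finitely many input atoms. Say that such a measure has *type $r$* if there are a finite set $V_0$, pairwise non-collinear points $v_1,\dots,v_r$, and great subspheres $\mathbb S_l\ni v_l$ of positive dimension such that:

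(a) every atom orthogonal to $v_l$ is orthogonal to $\mathbb S_l$, and $v_l$ is a nondegenerate critical point of $G_\mu|_{\mathbb S_l}$;

(b) for all neighbourhoods $U_l$ of $v_l$ in $\mathbb S_l$, the slope is bounded away from zero outside $V_0\cup U_1\cup\dots\cup U_r$.

By (7) and compactness, our measure has type $r$ for some $r$. Here $V_0$ is the union of the faces of dimension zero, and the $v_l$ are the critical points of the functions $G_F$ that lie in their own face. Type $0$ means sharp. It remains to approximate a measure of type $r\ge1$ by measures of type $r-1$.

**Sharpening one point.** Let $H$ be the Hessian of $G_\mu|_{\mathbb S_r}$ at $v_r$, with $\Pi,e_i,\epsilon_i,h$ as in Lemma 2. Choose $q_i\perp v_r$ within $1/(12d)$ of $e_i$, and orthogonal to none of $v_1,\dots,v_{r-1}$. This is possible by non-collinearity.

Add atoms at $\pm q_i/2$, with a label at which $g$ has sign $\epsilon_i$. Choose their masses, of order $A$, so that $A\sum_i\epsilon_i|\langle q_i,u\rangle|$ is added to $G_\mu$. Call the new measure $\nu$.

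Let $u=v_r+z\in\mathbb S_r$, with $z\ne0$ small. The projection of any element of $\mathcal D_\nu(u)$ onto the tangent space of $\mathbb S_r$ at $u$ has the form
$$\Pi\Big(Hz+A\sum_i\epsilon_i\zeta_iq_i\Big)+O(\|z\|^2+A\|z\|),\qquad\zeta_i\in\operatorname{Sign}(\langle q_i,z\rangle).$$
By Lemma 2, $s_\nu\ge A/8$ on $U_r\setminus\{v_r\}$, for a neighbourhood $U_r$ independent of $A$.

For $l<r$, fix a small compact neighbourhood $U_l$ that avoids the new kinks. There, $G_\nu$ is a smooth $O(A)$ perturbation of $G_\mu$. For small $A$, its restriction to $U_l$ has a single critical point, which is nondegenerate and close to $v_l$. As in (7), the slope on $U_l$ is bounded away from zero outside any neighbourhood of this point.

Finally, outside $V_0\cup U_1\cup\dots\cup U_r$, the slope stays bounded away from zero for small $A$, by (b) and (6). Thus $\nu$ has type $r-1$, with $V_0\cup\{v_r\}$ in place of $V_0$. ∎

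## C Proof of Theorem 3

### C.1 Additional Quantities

In this appendix and the next, constants may depend on the model. Extend $G$ homogeneously to $\mathbb R^d$, and let $\nabla G(u)=\mathbb E[\sigma'(\langle u,x\rangle)yx]$ be its Euclidean gradient. Differentiating the integral over a half-space shows that $G$ is $C^2$ away from the origin, with $\nabla^2G(u)=H(u)+G(u)P_u$ on $\mathbb S$.

Let $\mathcal E_0$ be the event that, for all $u,z\in\mathbb S$,
$$\sum_k\langle z,x_k\rangle^2\,\mathbf 1\{\|x_k\|\le1,\ \langle u,x_k\rangle>\|x_k\|/2\}\ge c_0n.$$
Since $p(0)>0$, we can choose $c_0>0$ so that the left side always has expectation at least $2c_0n$. By (5) and bounded differences, $\mathbb P(\mathcal E_0^c)$ is exponentially small in $n$.

Almost surely, any $d$ inputs are linearly independent. For $n\ge d$, the inputs then cut $\mathbb S$ into $O(n^d)$ faces. A face $F$ is orthogonal to the inputs of a set $I$ of size $j\le d-1$, and is open in $\mathbb S\cap x_I^\perp$. On $F$, the vector
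$$S_F=\sum_{k\notin I}\sigma'(\langle u,x_k\rangle)y_kx_k$$
is constant. A direction $u\in F$ is critical with $G_n(u)\ne0$ if and only if
$$S_F=tu-\sum_{k\in I}\eta_ky_kx_k\qquad\text{for some }t\ne0,\ \eta\in[\gamma,1]^I. \tag{8}$$
As $F\cap-F=\emptyset$, the right side is an injective function of $(u,t,\eta)$. Each face thus contains at most one such direction. The Jacobian of this function is $|t|^{d-1-j}\operatorname{vol}(x_I)\prod_{k\in I}|y_k|$, where $\operatorname{vol}(x_I)$ is the volume of the parallelotope spanned by $x_I$. Let $N_{n,j}$ count these directions for $|I|=j$.

### C.2 An Integral Formula

Given the inputs and $y_I$, the vector $S_F$ is Gaussian, with mean and covariance
$$\mathsf m(u)=\sum_{k\notin I}\sigma'(\langle u,x_k\rangle)f^*(x_k)x_k,\qquad\Sigma(u)=\varsigma^2\sum_{k\notin I}\sigma'(\langle u,x_k\rangle)^2x_kx_k^\top.$$
Call $F$ regular if the smallest eigenvalue of $\Sigma(u)$ is at least $\varsigma^2c_0n$. All faces are regular on $\mathcal E_0$, so the other faces contribute $o(1)$ to $\mathbb EN_{n,j}$.

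For fixed $u$, let $\rho_u$ be the density of $\mathcal N(\mathsf m(u),\Sigma(u))$, multiplied by the indicator of regularity and averaged over the $n-j$ inputs outside $I$. We integrate the Gaussian density over the region (8) and sum over the faces with a given $I$. We then use the coarea identity
$$\int_{(\mathbb R^d)^j}\int_{\mathbb S\cap x_I^\perp}\Phi\,du\,dx_I=\int_{\mathbb S}\int_{(u^\perp)^j}\operatorname{vol}(x_I)\,\Phi\,dx_I\,du,$$
valid for $\Phi\ge0$. With $t=nr$, this gives
$$\mathbb EN_{n,j}=\binom nj n^{-j}\int_{\mathbb S}\int_{\mathbb R}|r|^{d-1-j}\int n^d\rho_u(nru-\omega)\,d\nu_u\,dr\,du+o(1). \tag{9}$$
Here $\omega=\sum_{k\in I}\eta_ky_kx_k$, and $\nu_u$ is the measure
$$d\nu_u=\operatorname{vol}(x_I)^2\prod_{k\in I}|y_k|\,p(x_k)\,dx_k\,\mathbb P(dy_k\mid x_k)\,d\eta_k\qquad\text{on }(u^\perp\times\mathbb R\times[\gamma,1])^j.$$
All moments of $\omega$ under $\nu_u$ are bounded uniformly in $u$. By the Cauchy–Binet formula, the mass of $\nu_u$ is $j!\,\mathsf e_j(Q(u))$, where $\mathsf e_j$ is the $j$-th elementary symmetric polynomial of the eigenvalues. This mass is continuous in $u$.

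### C.3 Passing to the Limit

Let $Z=(\mathsf m(u)-n\nabla G(u))/\sqrt n$, and let $\varphi_\Gamma$ denote the density of $\mathcal N(0,\Gamma)$. Then
$$\tilde\rho_u(s):=n^{d/2}\rho_u\big(n\nabla G(u)+\sqrt n\,s\big)=\mathbb E\big[\mathbf 1_{\rm regular}\ \varphi_{\Sigma(u)/n}(s-Z)\big].$$
All moments of $Z$ and $\Sigma(u)/n$ are bounded uniformly in $u$ and $n$. Hence $\tilde\rho_u(s)\le C_q(1+\|s\|)^{-q}$ for every $q$.

Suppose that $u_n\to v$ and $s_n\to s$. Lyapunov's central limit theorem for $Z$ and the law of large numbers for $\Sigma/n$ give $\tilde\rho_{u_n}(s_n)\to\varphi_{\Gamma(v)}(s)$, where $\Gamma(v)$ is the covariance of $\sigma'(\langle v,x\rangle)yx$.

Now set $\Psi(u,r)=ru-\nabla G(u)$, so that
$$n^d\rho_u(nru-\omega)=n^{d/2}\tilde\rho_u\big(\sqrt n\,\Psi(u,r)-\omega/\sqrt n\big).$$
The zeros of $\Psi$ are the points $(v_l,G(v_l))$. Its Jacobian there is $|\det H(v_l)|>0$. Since $\Psi$ grows linearly in $r$, its norm is at least a constant times the distance to these zeros.

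Split the domain of (9) according to the nearest zero, and rescale $(u,r)$ by $\sqrt n$ around it. The bound on $\tilde\rho_u$, with $q$ large, justifies dominated convergence. As $\varphi_{\Gamma(v_l)}$ integrates to one,
$$\lim_{n\to\infty}\mathbb EN_{n,j}=\sum_{l=1}^K\frac{|G(v_l)|^{d-1-j}\,\mathsf e_j(Q(v_l))}{|\det H(v_l)|}.$$
Summing over $0\le j\le d-1$ proves the first claim.

For (4), work on $\mathcal E_0$ and suppose that $N_{n,j}=0$ for all $j\le d-2$. Let $F$ be a face of positive dimension. Given the inputs, the projection of $S_F$ onto $x_I^\perp$ has a density. Almost surely, it is thus nonzero and not collinear with a boundary point of $F$. The same is true of a face that contains a stationary point of its own restriction, so we must also account for the constraints on $\eta$ in (8).

To do so, observe that
$$n\inf_{u\in F}s_n(u)=\min_{u\in\bar F,\ \eta\in[\gamma,1]^I}\Big\|P_u\Big(S_F+\sum_{k\in I}\eta_ky_kx_k\Big)\Big\|.$$
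If this minimum were zero, the projection of $S_F$ onto $x_I^\perp$ would be collinear with a minimiser $u$. Almost surely, we would then have $u\in F$ and (8), contradicting $N_{n,j}=0$. The slope is therefore bounded away from zero on every face of positive dimension, and the sample is sharp. Markov's inequality for $\sum_{j\le d-2}N_{n,j}$ gives (4). ∎

## D Proof of Theorem 4

Write $\mathcal S(u)=n\mathcal D_n(u)$, and $S(u)$ for its element when it is a singleton. Let $H_l=H(v_l)$, and let $H_l^+$ be its pseudo-inverse.

### D.1 The Gradient Near a Critical Direction

**Lemma 3.** For every $\kappa>0$ there is $C_*$ such that, for large $n$, the following hold with probability at least $1/2$.

(a) $\|S-n\nabla G(u)\|\le C_*\sqrt n$ for all $u\in\mathbb S$ and $S\in\mathcal S(u)$. The two averages in Theorem 1 are at most $C_*$.

(b) Each $v_l$ is within $C_*/\sqrt n$ of a critical direction $\hat u_l$ of the sample. Whenever $\|u-\hat u_l\|\le n^{-1/4}$ and $S\in\mathcal S(u)$,
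$$\|P_uS-nH_l(u-\hat u_l)\|\le\kappa n\|u-\hat u_l\|+C_*.$$

(c) $\|\hat u_l\pm\hat u_{l'}\|\ge n^{-2/3}$ for $l\ne l'$.

*Proof.* Apply (5) to the functions $\phi_{u,z}$. By Markov's inequality, (a) holds with probability at least $0.9$, for some constant $C_1$ in place of $C_*$. Let $\mathcal E_1$ be the intersection of this event with $\mathcal E_0$.

**Existence.** On $\mathcal E_1$, all critical directions lie within $C_2/\sqrt n$ of some $v_l$. Conversely, fix $v=v_l$ and set $u(z)=(v+z)/\|v+z\|$ for $z\perp v$. The correspondence
$$z\mapsto z-H_l^+P_{u(z)}\mathcal D_n(u(z))$$
has a closed graph and nonempty convex values. We have $P_{u(z)}\nabla G(u(z))=H_lz+o(\|z\|)$. For $C_2$ large enough, (a) then shows that the correspondence maps the ball of radius $C_2/\sqrt n$ in $v^\perp$ into itself. Kakutani's theorem gives a fixed point. Since $H_l^+$ is injective on $u(z)^\perp$, the direction $\hat u_l=u(z)$ is critical.

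**Local fluctuations.** For $w\in\mathbb S$ and $1/n\le r\le1/2$, let $\Delta(w,r)$ be the supremum of
$$\|S-S'-n(\nabla G(u)-\nabla G(u'))\|$$
over $u,u'$ within $r$ of $w$, $S\in\mathcal S(u)$ and $S'\in\mathcal S(u')$. Only the data in the slab $\{|\langle w,x\rangle|\le r\|x\|\}$ contribute to $S-S'$.

Taking scalar products with unit vectors expresses $\Delta(w,r)$ as the supremum of an empirical process over a VC-subgraph class. Its envelope is $|y|\|x\|$ times the indicator of the slab, and each moment of this envelope is $O(r)$. By (5) and Rosenthal's inequality,
$$\|\Delta(w,r)\|_{L^q}\le C_q\sqrt{nr}\qquad\text{for all }q\ge2. \tag{10}$$

**Proof of (b).** Take a $1/n$-net of the balls of radius $C_2/\sqrt n$ around the $v_l$. It has $O(n^{(d-1)/2})$ points. For $w$ in the net, let $\mathcal C_w$ be the event that a critical direction lies within $1/n$ of $w$. For $1\le 2^i\le n/2$, let
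$$\mathcal B_{w,i}=\{\Delta(w,2^i/n)>\kappa2^i/4\}.$$
On $\mathcal E_1\cap\mathcal C_w$, comparing $w$ with the critical direction gives
$$\|P_wS(w)\|\le C+\Delta(w,1/n).$$

Condition on all inputs, and on the labels in the slab of radius $2^i/n$. This determines $\Delta(w,1/n)$ and $\mathcal B_{w,i}$. On $\mathcal E_0$, the remaining noise makes $P_wS(w)$ a Gaussian vector in $w^\perp$ with density at most $Cn^{-(d-1)/2}$. By Cauchy–Schwarz, Markov's inequality and (10),
$$\mathbb P(\mathcal E_1\cap\mathcal C_w\cap\mathcal B_{w,i})\le Cn^{-(d-1)/2}\,\mathbb E\big[(1+\Delta(w,1/n))^{d-1}\mathbf 1_{\mathcal B_{w,i}}\big]\le\frac{C\,2^{-i/2}}{\kappa\,n^{(d-1)/2}}.$$
The sum over the net and over $i\ge i_0$ is at most $0.1$, for some $i_0$ independent of $n$.

Work on $\mathcal E_1$, outside these events. Given $u$ as in (b), let $w$ be a net point within $1/n$ of $\hat u_l$. Take the least $i\ge i_0$ with $2^i\ge1+n\|u-\hat u_l\|$. Since $nG_n(\hat u_l)\hat u_l\in\mathcal S(\hat u_l)$,
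$$\big\|S-nG_n(\hat u_l)\hat u_l-n(\nabla G(u)-\nabla G(\hat u_l))\big\|\le\frac\kappa2n\|u-\hat u_l\|+C_\kappa.$$
By (a), $G_n(\hat u_l)=G(v_l)+o(1)$. A first-order expansion then gives, uniformly in $u$,
$$P_u\big[G_n(\hat u_l)\hat u_l+\nabla G(u)-\nabla G(\hat u_l)\big]=H_l(u-\hat u_l)+o(\|u-\hat u_l\|).$$
This proves (b).

**Proof of (c).** Only the case $v_{l'}=-v_l$ needs an argument. By (10) with $r=C_2/\sqrt n$, on $\mathcal E_1$ we have $n(\hat u_l-v_l)=-H_l^+S(v_l)+o_{\mathbb P}(\sqrt n)$. Therefore
$$n(\hat u_l+\hat u_{l'})=-\sum_ky_kW_kx_k+o_{\mathbb P}(\sqrt n),$$
where $W_k=H_l^++\gamma H_{l'}^+$ if $\langle v_l,x_k\rangle>0$, and $W_k=\gamma H_l^++H_{l'}^+$ otherwise.

These two matrices cannot both vanish, because $\gamma<1$. Given inputs in $\mathcal E_0$, some coordinate of the sum is thus Gaussian with variance at least a constant times $n$. Hence (c) fails on $\mathcal E_1$ with probability $o(1)$. ∎

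### D.2 Adding $K(d-1)$ Points

Fix a sample satisfying Lemma 3. The constants $\kappa$, $\delta_2$ and $A$ are chosen below, independently of $n$. Let $(e_{li})_{i\le d-1}$ be an orthonormal eigenbasis of $H_l$ on $v_l^\perp$, with signs $\epsilon_{li}$. Let $h>0$ be the smallest modulus of all these eigenvalues.

Choose $q_{li}\perp\hat u_l$ within $1/(24d)$ of $e_{li}$, such that
$$|\langle q_{li},\hat u_{l'}\rangle|\ge\delta_1\|P_{\hat u_l}\hat u_{l'}\|\qquad\text{for all }l'\ne l. \tag{11}$$
This is possible for some $\delta_1=\delta_1(K,d)>0$, because $K-1$ thin slabs cannot cover a ball of fixed radius. With $\bar\gamma=\frac{1+\gamma}{1-\gamma}$, define
$$\beta_l=\bar\gamma\sum_{l',i}\epsilon_{l'i}q_{l'i}+\sum_{l'\ne l,\,i}\epsilon_{l'i}\operatorname{sign}(\langle q_{l'i},\hat u_l\rangle)\,q_{l'i}.$$
The new points will create a constant gradient $A\beta_l$ near $\hat u_l$. To compensate for it, let $u_l^\circ$ be the normalisation of $\hat u_l-\frac AnH_l^+\beta_l$.

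Fix $r_0>0$ such that $p$ is bounded away from zero on the ball of radius $2r_0$. Call new points $(r_0\tilde x_{li},y_{li})$ *admissible* if
$$\|\tilde x_{li}-q_{li}\|\le\delta_2,\qquad|\langle\tilde x_{li},u_l^\circ\rangle|\le\frac1n,\qquad\Big|\frac{(1-\gamma)r_0}{2}\,y_{li}-\epsilon_{li}A\Big|\le1,$$
where $\delta_2\le\min(\delta_1/2,1/(24d))$. For each $(l,i)$, a fresh data point meets these conditions with probability at least $c_A/n$, for a constant $c_A>0$.

The vectors $(\tilde x_{li})_i$ are nearly orthonormal. They therefore have a common unit normal $u_l$ with $\|u_l-u_l^\circ\|\le C/n$. Let $V=\{u_1,\dots,u_K\}$, and let $\mathcal S^+(u)$ be the analogue of $\mathcal S(u)$ for the enlarged sample. We claim that, for all $u\notin V$ and $S\in\mathcal S^+(u)$,
$$C^{-1}\big(1+n\operatorname{dist}(u,V)\big)\le\|P_uS\|\le C\big(1+n\operatorname{dist}(u,V)\big). \tag{12}$$

**Near $V$.** Let $u=u_l+z$ with $0<\|z\|\le n^{-3/4}$. For $l'\ne l$, decompose $\hat u_l$ along $\hat u_{l'}$ and its orthogonal complement. This gives
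$$|\langle\tilde x_{l'i},u\rangle-\langle q_{l'i},\hat u_l\rangle|\le\delta_2\|P_{\hat u_{l'}}\hat u_l\|+O(n^{-3/4}).$$
By (c), $\|P_{\hat u_{l'}}\hat u_l\|\ge n^{-2/3}/2$. By (11), the two scalar products thus have the same sign.

Since $\partial\sigma=\frac{1-\gamma}2(\bar\gamma+\operatorname{Sign})$, the new points contribute
$$A\beta_l+A\sum_i\epsilon_{li}\zeta_i\tilde x_{li}+O(\delta_2A+1),\qquad\zeta_i\in\operatorname{Sign}(\langle\tilde x_{li},z\rangle).$$
The old points are described by (b), in which
$$nH_l(u-\hat u_l)=nH_lz-AP_{v_l}\beta_l+O(1).$$
After projection by $P_u$, the terms in $\beta_l$ cancel up to $o(1)$. For large $n$, we get
$$\Big\|P_uS-nH_lz-A\sum_i\epsilon_{li}\zeta_i\tilde x_{li}\Big\|\le\kappa n\|z\|+C_3(\kappa+\delta_2)A+C_*+C_3,$$
where $C_3$ does not depend on $\kappa$, $\delta_2$ or $A$.

Choose $\kappa\le h/8$ and $\delta_2$ so that $C_3(\kappa+\delta_2)\le1/16$. This fixes $C_*$. Then take $A=16(C_*+C_3)$. Lemma 2, applied to $nH_l$, gives $\|P_uS\|\ge(hn\|z\|+A)/8$. The upper bound in (12) follows from the same display.

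**Away from $V$.** The new points contribute only $O(A)$. If $n^{-3/4}\le\operatorname{dist}(u,V)\le n^{-1/4}/2$, then (12) follows from (b). At larger distances it follows from (a), because $\|P_u\nabla G(u)\|$ is comparable to the distance from $u$ to $\{v_1,\dots,v_K\}$.

**Consequence.** Integrate the upper bound in (12) along the geodesic from $u$ to its nearest point in $V$. The alignment function of the enlarged sample changes by at most $C(1/n+\operatorname{dist}(u,V))^2$. Together with the lower bound, this gives (3) with $c=1/(Cn)$ and $b=1/C$. The quantities $B$ and $R$ are bounded. Theorem 1 thus applies with $\tau=O(\log n)$ and any $\lambda\le n^{-C}$.

### D.3 Probability of the Collapse

Let $J=K(d-1)$, and draw $n+J$ points. For a set $I$ of $J$ indices, let $\mathcal A_I$ be the event that the other $n$ points satisfy Lemma 3 and that the points of $I$, in increasing order, are admissible for them. All choices above can be made measurably. By independence, $\mathbb P(\mathcal A_I)\ge\frac12(c_A/n)^J$.

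On $\mathcal A_I$, all critical directions of the full sample lie in $V$, by (12). The existence argument of Lemma 3 also applies to the full sample, so each $u_l$ is critical. Almost surely, no direction is orthogonal to $d$ inputs. Hence $I$ is exactly the set of inputs orthogonal to some critical direction.

The events $\mathcal A_I$ are therefore disjoint up to null sets. Their union has probability at least
$$\frac12\binom{n+J}{J}\Big(\frac{c_A}{n}\Big)^J\ge\frac{c_A^J}{2\,J!}=:2p_0.$$
This proves (i), after renaming $n+J$ as $n$.

For (ii), condition on the inputs. The prediction vectors of networks with $2K$ neurons lie in a union of $O(n^{2Kd})$ subspaces of dimension at most $2Kd$. Enlarge each subspace by the vector $(f^*(x_k))_k$. By a chi-squared tail bound, with probability $1-o(1)$, the projections of the noise onto all these subspaces have squared norm $O(\log n)$. Every such network then satisfies
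$$2nL\ge\sum_k\xi_k^2-O(\log n).$$
The right side exceeds $n\varsigma^2-2n^{2/3}$ with probability $1-o(1)$. This gives (ii) after the collapse, and hence at all times because the loss is non-increasing.

Finally, let $\mathcal G_n$ be the event that the first $n$ points satisfy (3) with the above constants, the bounds on $B$ and $R$, and this lower bound on the loss. It is symmetric in these points, and $\mathbb P(\mathcal G_n)\ge p_0$ for large $n$. By the Hewitt–Savage law, $\limsup_N\frac1N\sum_{n\le N}\mathbf 1_{\mathcal G_n}$ is almost surely constant. By the reverse Fatou lemma, this constant is at least $p_0$. ∎

## E Proof of Proposition 5

Constants depend only on $\alpha$ here. Consider the products of two functions from the family $\{y\}\cup\{\sigma(\langle u,x\rangle):u\in\mathbb S\}$. Their sub-exponential norms are bounded, and the products are Lipschitz in the parameters for this norm. Bernstein's inequality and chaining for mixed tails (Dirksen, 2015, Theorem 3.5) then apply. For $n\ge d$, with probability at least $1-e^{-d}$, the empirical means of all these products are within $C\sqrt{d/n}$ of their expectations. We work on this event, with $C_\alpha$ large enough that $G_n\ge\alpha/2$.

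Let $M=\sum_ja_j^2$. Conservation of $a_j^2-\|w_j\|^2$ gives $\|w_j\|\le|a_j|$ and $|a_j|\ge|a_j^0|/2$. For $w_j\ne0$,
$$|\langle u_j,D_j\rangle-G_n(u_j)|\le CM.$$
Thus $\dot M\le CM$ as long as $M\le1$. For $\lambda$ small enough, we get $M\le1$ and $\langle u_j,D_j\rangle\ge\alpha/4$ on $[0,4/\alpha]$.

On this interval, a neuron with $a_j<0$ and $w_j\neq0$ satisfies
$$\frac{d}{dt}\|w_j\|=a_j\langle u_j,D_j\rangle\le-\frac{\alpha|a_j^0|}{8}.$$
Its hidden weight therefore reaches $0$ by time $4/\alpha$, and stays there.

Afterwards, only positive neurons contribute to the network, and
$$\frac\alpha2\sum_j|a_j|\|w_j\|\le\frac1n\sum_ky_kh_\theta(x_k)\le C.$$
The last inequality uses Cauchy–Schwarz and the monotonicity of the loss. Hence $\sum_j|a_j|\|w_j\|$ is bounded at all times. Expanding the square, the training and population losses differ by at most $C\big(1+\sum_j|a_j|\|w_j\|\big)^2\sqrt{d/n}$. ∎
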